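# A simple proof of the sparse pricing bound for non-elementary routes in capacitated arc routing

Claude

*Autonomous unpublished manuscript*

**Keywords:** Arc routing; Column generation; Shortest paths; Priority queues

**Abstract.** Letchford and Oukil showed that non-elementary routes for the *capacitated arc routing problem* can be priced in $O(Q(|E|+|V|\log|V|))$ time, when the demands and the capacity $Q$ are positive integers and arithmetic has unit cost. Their proof solves a sequence of auxiliary shortest path problems with Fibonacci heaps. We give a short proof of the same bound that uses no outside result. One labelling argument establishes correctness. The running time comes from a ternary variant of the hollow heap, which is analysed by counting its nodes.

## 1. Introduction

Services such as gritting and refuse collection are delivered along streets. The basic model for planning them is the *capacitated arc routing problem* (CARP) of Golden and Wong [1]. An instance consists of an undirected graph $G=(V,E)$ with a depot, a cost $c_e\ge 0$ for each edge, a demand $q_e$ for each edge in a set $E_R\subseteq E$ of *required* edges, and a vehicle capacity $Q$. One seeks a cheapest collection of closed walks from the depot that between them service each required edge once, with no walk delivering more than $Q$.

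Column generation methods for the CARP repeatedly solve a *pricing* problem, which asks for a route of least reduced cost. To make this tractable, it is usual to admit *non-elementary* routes, which may service an edge repeatedly. For integer demands and capacity, Letchford and Oukil [2] proved that this relaxed problem can be solved in $O(Q(|E|+|V|\log|V|))$ time.

Their proof has two parts. The first reduces pricing to $Q+1$ shortest path problems. The second is supplied by citation: it consists of Dijkstra's algorithm [3] and the analysis of Fibonacci heaps [4]. Most of the difficulty lies in the second part.

We prove the same theorem from first principles. The reduction and the correctness of Dijkstra's algorithm are replaced by a single argument, about as long as the usual proof of the latter alone. The Fibonacci heap is replaced by a forest in which every internal node has two or three children, all one level below it. Its analysis needs no cascading cuts, Fibonacci numbers or potential function. The labelling order is a known one. The contribution is the simplified queue, together with the short complete proof that it allows.

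Section 2 describes the earlier arguments and what we take from them. Section 3 contains the whole proof, and Section 4 comments on its scope.

The following conventions apply throughout. The depot is vertex $0$, and $|V|\ge2$. As in the dynamic program of [2], $Q$ and the demands are positive integers. Each required edge has a real dual price $\pi_e$. Additions, subtractions, comparisons and memory accesses take unit time. A *route* is a closed walk from the depot in which each step either *services* a required edge or *deadheads* an arbitrary edge. Its *load*, the total demand serviced, must lie between $1$ and $Q$. Its *reduced cost* is the total cost of its steps minus the total price of its services. All these totals count repetitions.

## 2. Existing approaches

### 2.1. The auxiliary graph approach

Letchford and Oukil [2] keep two tables indexed by vertex and load, one for arbitrary partial routes and one for those that end with a service. For each positive load, they attach a dummy source to a copy of $G$ and read the lengths of its arcs from the second table. They shift these lengths to make them non-negative, and then run Dijkstra's algorithm to fill in the first table. A similar construction is used for the restricted shortest path problem; see Holzmüller [5], who traces it to Xue et al. [6].

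This approach can use any shortest path routine. To reach the stated bound, both [2] and [5] appeal to Fibonacci heaps.

### 2.2. The labelling approach

The auxiliary graphs can be avoided. Bode and Irnich [7] price directly on the sparse graph, interleaving Dijkstra-like deadheading extensions with service extensions. The underlying ideas are older. Desrochers and Soumis [8] treat labels in lexicographic order, and Takaoka [9] computes shortest paths one strongly connected component at a time.

The algorithm in Section 3.1 belongs to this family. Like the previous approach, it needs a queue that lowers keys in constant amortised time. A binary heap gives only $O(Q(|E|+|V|)\log|V|)$.

### 2.3. Simpler priority queues

Several alternatives to the Fibonacci heap have been designed for simplicity. The recent partition-based heaps of Brodal et al. [10] take $O(\log\log n)$ amortised time to lower a key among $n$ items, which is not enough here. Chan's *quake heap* [11] achieves constant time with tournament trees, but it must monitor the number of nodes at each level and sometimes destroy the upper levels.

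The simplest adequate structure that we know is the multi-root *hollow heap* of Hansen et al. [12, Section 2]. To lower a key, it empties a node of rank $r$ and moves the item, with all but the two highest-ranked children, to a new node of rank $\max\{0,r-2\}$. Its analysis uses an invariant listing the ranks of each node's children, a Fibonacci lower bound on subtree sizes, and a potential function.

Combining this heap with the labelling approach gives the simplest complete proof that we can assemble from the literature. Our queue simplifies each of the three steps in its analysis:

1. All children of a node have the same height, and children are never transferred when a key is lowered.
2. The size bound becomes the observation that a node of height $h$ has at least $2^h$ leaves below it.
3. Key decreases and removals use the same primitive step. That step is applied once to each node, so a direct count replaces the potential function.

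We borrow vacant nodes from [12], tournament trees from [11], and the grouping of roots in an array from [4]. Three-way linking appears in other settings in Elmasry [13] and Brodal [14]. We have not seen these ingredients combined as they are below.

## 3. Pricing with non-elementary routes

### 3.1. The algorithm

A *state* is a pair $(i,q)$, where $i\in V$ and $q\in\{0,\dots,Q\}$ is its load. For each edge $e=\{i,j\}$, taken in both directions, and each $q$, we allow the following *moves*:

- from $(i,q)$ to $(j,q)$, with length $c_e$;
- from $(i,q)$ to $(j,q+q_e)$, with length $c_e-\pi_e$, if $e\in E_R$ and $q+q_e\le Q$.

Let $s=(0,0)$. The routes of load $q\ge1$ are exactly the walks of moves from $s$ to $(0,q)$, and reduced cost equals length. We use only one property of these moves:

$$\text{no move lowers the load, and a move that keeps the load has non-negative length.}\tag{1}$$

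Each state $x$ has a label $d(x)$. A *queue* holds a set of states and supports two operations. The operation $\mathrm{update}(x,t)$ lowers $d(x)$ to $t$, inserting $x$ if it is absent. The operation $\mathrm{extract}$ removes and returns a state of least label. We keep one queue for each load and proceed thus:

> Set all labels to $\infty$ and create empty queues $P_0,\dots,P_Q$.
>
> Call $\mathrm{update}(s,0)$ in $P_0$.
>
> For $q=0,\dots,Q$, while $P_q$ is non-empty:
>
> - Extract a state $x$ from $P_q$.
> - Examine each move from $x$, say to $y=(j,q')$ with length $\ell$. If $d(x)+\ell<d(y)$, record this move as the *last move* of $y$ and call $\mathrm{update}(y,d(x)+\ell)$ in $P_{q'}$.

**Proposition 1.** *Each state reachable from $s$ is extracted exactly once, and its label is then the length of a shortest walk from $s$ to it. All other labels remain infinite.*

**Proof.** Every finite label is the length of some walk from $s$. Hence a state extracted with an optimal label is never updated or extracted again.

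Suppose that all extractions so far had optimal labels, and that $x$ is about to be extracted from $P_q$. Take any walk $W$ from $s$ to $x$. Split it into $W_1$ and $W_2$ at its first state $y$ that has not yet been extracted. Then $d(y)$ is at most the length of $W_1$: either $W_1$ is empty, or its final move was examined from a state with an optimal label. In particular, $y$ is in a queue.

The queues below $P_q$ are empty, so $y$ has load at least $q$. By (1), $W_2$ therefore stays at load $q$ and has non-negative length. Thus $y\in P_q$, and

$$d(x)\le d(y)\le \mathrm{length}(W_1)\le\mathrm{length}(W).$$

By induction, every extracted label is optimal and no state is extracted twice. The algorithm therefore ends, with all queues empty. At that point the extracted states include $s$ and are closed under moves, so they include every reachable state. $\square$

### 3.2. The queues

A queue is stored as a forest. Each node has a *height*, which is $0$ for a leaf, and is either *owned* by a state or *vacant*. Between operations, three conditions hold.

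- **(a)** The nodes owned by a state in the queue form a non-empty path descending to a leaf. Other states own nothing.
- **(b)** If a node owned by $x$ is an ancestor of a node owned by $y$, then $d(x)\le d(y)$.
- **(c)** A node of height $h>0$ has three children if it is owned and two if it is vacant. All of them have height $h-1$.

The operations are built from two steps.

> **Demote $x$.** Make the highest node owned by $x$ vacant. Unless this node is a leaf, cut off its child owned by $x$, which becomes a root.
>
> **Join.** Take three owned roots of equal height $h$ and give them a new parent of height $h+1$. Its owner is whichever of their three owners has least label.

Ties are broken arbitrarily. The operations themselves are these.

> **update$(x,t)$.** If $x$ owns a node, demote $x$ once. If $x$ now owns nothing, give it a new isolated leaf. Set $d(x):=t$.
>
> **extract.** Delete vacant roots (their children become roots) and perform joins until neither is possible. Among the owners of the remaining roots, choose $x$ of least label. Demote $x$ until it owns nothing, and return it.

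**Proposition 2.** *These operations implement a queue correctly. Given $k\ge1$ and $n\ge2$, any sequence of at most $k$ updates and at most $n$ extractions that starts and ends with an empty queue can be performed in $O(k+n\log n)$ time.*

**Proof.** *Correctness.* A join extends one path upwards by a node with three children. A demotion shortens one path from the top, and leaves the vacated node with two children unless it is a leaf. Deleting a vacant root affects no path and takes no child from a surviving node. So (a) and (c) are maintained.

Only a join or a change of label could violate (b). A join preserves it by the choice of owner. When $d(x)$ is lowered, the path of $x$ starts at a root, so no other state owns a node above it. Thus (b) is maintained too.

When extract makes its choice, all roots are owned. By (a) and (b), it therefore returns a state of least label.

*Number of nodes.* Only updates create leaves, so there are at most $k$ of them. By (c), a node of height $h$ has at least $2^h$ leaves in its subtree. Hence only $L=\lfloor\log_2k\rfloor+1$ heights can occur.

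Each node is created owned, and no node is owned at the end. So the number $N$ of nodes ever created equals the number of demotions. An update makes at most one demotion, and an extraction makes at most $L$. Therefore

$$N\le k+nL. \tag{2}$$

*Time.* Each node stores its height, owner and children, and each state points to its highest node. We keep a list of the roots and a count of the states present. A demotion, join or update then takes constant time.

An extraction uses $L$ buckets, one for each height, and takes roots off the list one at a time. A vacant root is deleted and its children are listed. An owned root goes into its bucket. Whenever a bucket holds three roots, they are removed and joined, and their parent is listed. Once the list is empty, the at most $2L$ roots left in the buckets are compared and returned to the list.

This takes $O(L)$ time per extraction, plus constant time per list entry. A node is listed only when it is created, separated from a parent, or returned from a bucket. These events occur at most $N$, $3N$ and $2nL$ times, respectively. By (2), the total time is $O(k+nL)$. Finally,

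$$nL\le n+n\log_2 n+n\log_2(k/n)\le n+n\log_2n+k. \qquad\square$$

Joining three roots, rather than two, is what makes this work. A demoted state takes one subtree away with it, and the two left behind are enough to keep all heights logarithmic.

### 3.3. The pricing bound

The theorem of Letchford and Oukil now follows.

**Theorem 1.** *Consider a CARP instance with non-negative edge costs, positive integer demands and capacity $Q$, and arbitrary real dual prices. With non-elementary routes allowed and arithmetic at unit cost, one can find a route of least reduced cost, or determine that no route exists, in $O(Q(|E|+|V|\log|V|))$ time. The same computation gives the least reduced cost for every load $q=1,\dots,Q$.*

**Proof.** Run the algorithm of Section 3.1 with the queues of Section 3.2, generating moves from the adjacency lists of $G$. By Proposition 1, $d(0,q)$ ends as the least reduced cost of a route of load $q$, or as $\infty$ if there is none. Moreover, each move is examined at most once.

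There are $|V|$ states of any given load, and at most $4|E|$ moves enter them. So Proposition 2 applies to each of the $Q+1$ queues, with $n=|V|$ and $k=4|E|+1$. The work outside the queues is $O(|E|+|V|)$ per load. This gives the stated bound.

To obtain a route, choose $q\ge1$ with $d(0,q)$ finite and least, and follow the recorded last moves back from $(0,q)$ to $s$. Each such move comes from a state extracted earlier, and its length is the difference of the two labels. We therefore recover a route of reduced cost $d(0,q)$ in fewer than $(Q+1)|V|$ steps. $\square$

The recorded moves encode a best route for every attainable load. Thus, as in [2], one can generate a column for each $q$ with $d(0,q)<0$, in time proportional to the number of steps in its route.

Any proof of Theorem 1 must contain or cite a fast shortest path algorithm. To see this, attach a pendant edge of cost $1$ to a vertex $v$, and make it the only required edge, with demand $1$ and price $0$. For $Q=1$, the least reduced cost is $2\,\mathrm{dist}(0,v)+2$. The theorem therefore computes the distance between two vertices of an undirected graph in $O(|E|+|V|\log|V|)$ time. This is why we count the queue as part of the proof when comparing arguments.

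## 4. Concluding remarks

The sparse pricing bound follows from the monotonicity property (1) and the node count (2). Neither depends on the symmetry of $G$. The proof therefore also covers directed and mixed networks, and service costs that differ from deadheading costs, provided that deadheading costs remain non-negative and the demands and capacity remain positive integers.

We have analysed only the queue operations that pricing needs. Fibonacci heaps and hollow heaps also support melding and the deletion of arbitrary items, and we claim nothing about those operations. The running time matches that of [2] and does not improve on it. We have run no computational experiments, so it remains to be seen how the ternary queue compares with a binary heap on road networks.
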